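\documentclass[conference]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{cite}

\DeclareMathOperator{\E}{\mathbb{E}}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\matr}[1]{\boldsymbol{#1}}

\title{A Short Proof of Herding under Random Actions with a Stubborn Agent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider opinion dynamics on a finite network in which an agent's opinion is its probability of taking action \(1\) rather than \(0\). Abrahamsson, Danev and Larsson proved that all opinions converge in probability to that of a stubborn agent who always takes action \(0\), provided that the other agents are strongly connected and one of them trusts the stubborn agent. We prove this in a few lines by applying the discrete maximum principle to the upper limits of the expected opinions. The proof uses no martingales, eigenvalues or matrix powers, and it assumes only that a chain of trust leads from every agent to the stubborn one. Under this assumption the same principle recovers the known almost sure convergence and the corresponding result for the DeGroot model. It also shows that if the stubborn agent is replaced by one whose probability of action \(1\) is a deterministic sequence tending to zero, then herding is almost sure exactly when that sequence is summable.
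\end{abstract}

\section{Introduction}
Models of opinion dynamics describe how repeated local interaction shapes the views of a population; see \cite{proskurnikov} for an introduction. In the classical model of DeGroot \cite{degroot}, the vector of opinions evolves by weighted averaging,
\begin{equation}\label{eq:degroot}
\matr{x}[n+1]=\matr{T}\matr{x}[n],
\end{equation}
where the stochastic matrix \(\matr{T}\) records how much the agents trust one another.

An agent who never changes its opinion is called stubborn. Such agents were studied in the voter model by Mobilia \cite{mobilia} and by Yildiz et al.\ \cite{yildiz}. The DeGroot model is known to converge whenever every agent is influenced, directly or indirectly, by a stubborn one \cite[Corollary 14]{proskurnikov}.

Leshem and Scaglione \cite{leshem} introduced a model in which opinions are private and only actions are seen. Agent \(k\) takes action \(A_k[n]=1\) with probability \(X_k[n]\) and action \(0\) otherwise, after which
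\begin{equation}\label{eq:ra}
\matr{X}[n+1]=(1-\alpha)\matr{X}[n]+\alpha\matr{T}\matr{A}[n].
\end{equation}
Abrahamsson, Danev and Larsson \cite{adl19} added a stubborn agent to this Random Actions (RA) model. Their main result is that the network herds: every opinion converges in probability to that of the stubborn agent. They build a supermartingale from a Perron eigenvector, estimate its conditional variance to force the opinions towards \(\{0,1\}\), and then propagate the stubborn opinion along the edges. In \cite{adl20} they extended this argument to a drifting agent, whose opinion only tends to \(0\), and asked whether the convergence is almost sure. They answered the question for a stubborn agent in \cite[Corollary 1]{adl24}. That proof passes through five lemmas, a consensus theorem for strongly connected networks without a stubborn agent, and an argument over the strongly connected components.

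\section{Contributions}
We give a short and self-contained proof of the main result of \cite{adl19}, stated below as Proposition~\ref{prop:main}. The agent whose expected opinion has the largest upper limit can only trust agents with the same upper limit. Following the trust back to the stubborn agent shows that this upper limit is zero, and Markov's inequality finishes the proof. The argument needs only a chain of trust from each agent to the stubborn one, and it applies unchanged to a drifting agent.

Under the same assumption, the same device gives the known DeGroot limit (Proposition~\ref{prop:degroot}) and decides when herding is almost sure (Proposition~\ref{prop:as}). The latter is known for a stubborn agent \cite{adl24}; we have not seen the criterion for a drifting agent stated before. The proof of Proposition~\ref{prop:main} uses neither of these results.

The ingredients are not ours. Leshem and Scaglione \cite{leshem} observed that the expected opinions follow a DeGroot recursion, and found their limit for strongly connected networks. The maximum principle on a finite graph is classical \cite{doyle}. Passing to upper limits before applying such a principle is familiar from other fields, for instance from the method of Barles and Perthame \cite{barles}. Our contribution is to notice that these ingredients suffice.

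One could also shorten the proof in \cite{adl19} by taking expectations in its supermartingale identity, or by applying a convergence theorem for the DeGroot model to the expected opinions. The first route still needs the Perron--Frobenius theorem and a bound on the spectral radius, and the second leaves the work to the cited theorem. Our proof needs none of these results. Unlike the spectral route, it does not give a rate of convergence for the expected opinions.

\section{Models and Definitions}
There are \(K\geq2\) agents, and \(\matr{T}=(t_{kj})\) is a non-negative \(K\times K\) matrix whose rows sum to \(1\). Agent \(k\) \emph{trusts} agent \(j\) if \(t_{kj}>0\). Agent \(1\) trusts only itself, so that
\[
\matr{T}=\begin{bmatrix}1&\mathbf{0}\\ \matr{r}&\matr{Q}\end{bmatrix}.
\]
The other agents are called \emph{ordinary}. Our only further assumption on the network is the following.
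\begin{itemize}
\item[(C)] For each ordinary agent \(k\) there is a chain of agents \(k=k_0,k_1,\dots,k_\ell=1\), each of whom, except the last, trusts the next.
\end{itemize}
In \cite{adl19}, \(\matr{Q}\) is irreducible and \(\matr{r}\neq\mathbf{0}\). This implies (C), since every ordinary agent can then reach one who trusts agent \(1\). Condition (C) cannot be weakened if the results are to hold for all initial opinions. Indeed, the agents without such a chain trust only each other, so if they all start at opinion \(1\), they stay there.

\subsection{The DeGroot Model with a Stubborn Agent}
The opinions start from any \(\matr{x}[0]\in\mathbb{R}^K\) and follow \eqref{eq:degroot}. The first row of \(\matr{T}\) gives \(x_1[n]=x_1[0]\) for all \(n\).

\subsection{The RA Model with a Stubborn or Drifting Agent}\label{sec:ra}
Fix \(\alpha\in(0,1)\) and any \(\matr{X}[0]\in[0,1]^K\). Given everything that happened before the actions at time \(n\), the action \(A_k[n]\in\{0,1\}\) equals \(1\) with probability \(X_k[n]\). In particular,
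\begin{equation}\label{eq:mean}
m_k[n]:=\E[X_k[n]]=\E[A_k[n]].
\end{equation}
Simultaneous actions are conditionally independent in \cite{adl19}, but we will not use this. The ordinary agents update according to \eqref{eq:ra}, which keeps their opinions in \([0,1]\). Agent \(1\) has the deterministic opinion \(X_1[n]=f[n]\in[0,1]\). It is \emph{stubborn} if \(f[n]=0\) for all \(n\), as in \cite{adl19}, and \emph{drifting} if \(f[n]\to0\), as in \cite{adl20}.

\section{Results}
We begin with the DeGroot model, where the method is seen without any randomness. The following contains \cite[Proposition 1]{adl19}.

\begin{proposition}\label{prop:degroot}
Under (C), every solution of \eqref{eq:degroot} satisfies \(x_k[n]\to x_1[0]\) for all \(k\). Moreover, \(\matr{I}-\matr{Q}\) is invertible and
\[
\lim_{n\to\infty}\matr{T}^n=
\begin{bmatrix}1&\mathbf{0}\\ (\matr{I}-\matr{Q})^{-1}\matr{r}&\mathbf{0}\end{bmatrix}.
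\]
\end{proposition}

Our one lemma is the maximum principle. Its proof takes three sentences and is given in the appendix.

\begin{lemma}\label{lem:max}
Assume (C). If the real numbers \(v_1,\dots,v_K\) satisfy
\begin{equation}\label{eq:sub}
v_k\leq\sum_{j=1}^K t_{kj}v_j\quad\text{for all }k\geq2,
\end{equation}
then \(v_k\leq v_1\) for all \(k\).
\end{lemma}

To verify \eqref{eq:sub} we will use that, for bounded sequences, the upper limit of a finite sum is at most the sum of the upper limits.

\begin{proof}[Proof of Proposition \ref{prop:degroot}]
The errors \(e_k[n]=|x_k[n]-x_1[0]|\) satisfy \(e_k[n+1]\leq\sum_j t_{kj}e_j[n]\). Hence they are bounded, and \(v_k=\limsup_n e_k[n]\) satisfies \eqref{eq:sub}. Since \(v_1=0\), Lemma~\ref{lem:max} gives \(e_k[n]\to0\).

Taking unit vectors for \(\matr{x}[0]\) shows that the first column of \(\matr{T}^n\) tends to the all-ones vector \(\mathbf{1}\) and the other columns tend to zero. In particular the block \(\matr{Q}^n\) tends to zero, so \(\matr{Q}\) fixes no non-zero vector and \(\matr{I}-\matr{Q}\) is invertible. Finally, \((\matr{I}-\matr{Q})^{-1}\matr{r}=\mathbf{1}\) because \(\matr{r}+\matr{Q}\mathbf{1}=\mathbf{1}\).
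\end{proof}

We now come to the main result, which contains \cite[Proposition 2]{adl19} and its extension \cite[Proposition 3]{adl20}.

\begin{proposition}\label{prop:main}
Consider the RA model of Section~\ref{sec:ra} under (C), with agent \(1\) stubborn or drifting. For every agent \(k\) we have \(\E[X_k[n]]\to0\), and for every \(\varepsilon>0\),
\[
\lim_{n\to\infty}\mathbb{P}(X_k[n]>\varepsilon)=0.
\]
\end{proposition}

\begin{proof}
Taking expectations in \eqref{eq:ra} and using \eqref{eq:mean} gives, for \(k\geq2\),
\begin{equation}\label{eq:rec}
m_k[n+1]=(1-\alpha)m_k[n]+\alpha\sum_{j=1}^K t_{kj}m_j[n].
\end{equation}
Let \(v_k=\limsup_n m_k[n]\in[0,1]\). Taking upper limits in \eqref{eq:rec} gives
\[
v_k\leq(1-\alpha)v_k+\alpha\sum_{j=1}^K t_{kj}v_j,
\]
which is \eqref{eq:sub} because \(\alpha>0\). By Lemma~\ref{lem:max}, \(v_k\leq v_1=0\) for all \(k\). Markov's inequality now yields \(\mathbb{P}(X_k[n]>\varepsilon)\leq m_k[n]/\varepsilon\to0\).
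\end{proof}

The formula displayed in \cite[Proposition 2]{adl19} is \(\mathbb{P}(X_k[n]<1-\varepsilon)\to0\). It describes a stubborn agent at \(1\), whereas the model and proof in that paper place the stubborn agent at \(0\). Proposition~\ref{prop:main} covers both conventions: since the rows of \(\matr{T}\) sum to \(1\), replacing \(\matr{X}[n]\) and \(\matr{A}[n]\) by \(\mathbf{1}-\matr{X}[n]\) and \(\mathbf{1}-\matr{A}[n]\) preserves \eqref{eq:ra} and exchanges the two cases. Convergence in mean square also follows, since \(X_k[n]^2\leq X_k[n]\).

For almost sure convergence we apply the lemma to the partial sums of the expected opinions.

\begin{proposition}\label{prop:as}
Under the assumptions of Proposition~\ref{prop:main}, \(\matr{X}[n]\to\mathbf{0}\) almost surely if and only if \(\sum_n f[n]<\infty\). In that case, which includes a stubborn agent, action \(1\) is almost surely taken only finitely many times.
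\end{proposition}

\begin{proof}
Suppose that \(\sum_n f[n]<\infty\), and put
\[
s_k[n]=\sum_{i=0}^{n-1}m_k[i],\qquad M[n]=\max_k s_k[n].
\]
Summing \eqref{eq:rec} over the first \(n\) time steps gives, for \(k\geq2\),
\begin{equation}\label{eq:sum}
s_k[n]=\frac{m_k[0]-m_k[n]}{\alpha}+\sum_{j=1}^K t_{kj}s_j[n].
\end{equation}
Assume for a contradiction that \(M[n]\to\infty\), and let \(v_k=\limsup_n s_k[n]/M[n]\in[0,1]\). The first term on the right of \eqref{eq:sum} is bounded, so dividing by \(M[n]\) and taking upper limits gives \eqref{eq:sub}. We have \(v_1=0\) because \(s_1[n]\) is bounded. But some agent \(k\) attains the maximum \(M[n]\) for infinitely many \(n\), and then \(v_k=1\). This contradicts Lemma~\ref{lem:max}.

The non-decreasing sequence \(M[n]\) is therefore bounded. By \eqref{eq:mean} and monotone convergence, \(\sum_n X_k[n]\) and \(\sum_n A_k[n]\) have finite expectation for each \(k\), so both are almost surely finite. Hence, almost surely, \(X_k[n]\to0\) and \(A_k[n]=0\) for all large \(n\).

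Conversely, suppose that \(\sum_n f[n]=\infty\). The actions of agent \(1\) are independent, since their conditional probabilities \(f[n]\) are deterministic. By the second Borel--Cantelli lemma, almost surely \(A_1[n]=1\) infinitely often. By (C), some ordinary agent \(k\) has \(t_{k1}>0\), and at each such time \eqref{eq:ra} gives \(X_k[n+1]\geq\alpha t_{k1}\). Thus, almost surely, \(X_k[n]\) does not tend to \(0\).
\end{proof}

For example, a drifting agent with \(f[n]=1/(n+1)\) produces herding in probability but not almost surely. Table~I of \cite{adl24} lists stubborn and drifting agents together under almost sure convergence, although the corollary it refers to is stated for a stubborn agent. For a drifting agent, that entry needs the summability condition above.

\appendix[Proof of the Lemma]
\begin{proof}[Proof of Lemma \ref{lem:max}]
Let \(v^*=\max_k v_k\). If an ordinary agent \(k\) has \(v_k=v^*\), then \eqref{eq:sub} reads \(\sum_j t_{kj}(v^*-v_j)\leq0\), and as no term is negative, \(v_j=v^*\) for every agent \(j\) whom \(k\) trusts. Starting from an agent who attains the maximum and following a chain from (C) until it reaches agent \(1\), we obtain \(v_1=v^*\).
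\end{proof}

\begin{thebibliography}{10}

\bibitem{proskurnikov}
A.~V. Proskurnikov and R.~Tempo, ``A tutorial on modeling and analysis of dynamic social networks. Part I,'' \emph{Annu. Rev. Control}, vol.~43, pp. 65--79, 2017. arXiv:1701.06307.

\bibitem{degroot}
M.~H. DeGroot, ``Reaching a consensus,'' \emph{J. Amer. Statist. Assoc.}, vol.~69, no. 345, pp. 118--121, 1974.

\bibitem{mobilia}
M.~Mobilia, ``Does a single zealot affect an infinite group of voters?'' \emph{Phys. Rev. Lett.}, vol.~91, no.~2, 028701, 2003.

\bibitem{yildiz}
E.~Yildiz, A.~Ozdaglar, D.~Acemoglu, A.~Saberi, and A.~Scaglione, ``Binary opinion dynamics with stubborn agents,'' \emph{ACM Trans. Econ. Comput.}, vol.~1, no.~4, 2013.

\bibitem{leshem}
A.~Leshem and A.~Scaglione, ``The impact of random actions on opinion dynamics,'' \emph{IEEE Trans. Signal Inf. Process. Netw.}, vol.~4, no.~3, pp. 576--584, 2018. arXiv:1704.01660.

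\bibitem{adl19}
O.~Abrahamsson, D.~Danev, and E.~G. Larsson, ``Opinion dynamics with random actions and a stubborn agent,'' in \emph{Proc. 53rd Asilomar Conf. Signals, Systems, and Computers}, 2019, pp. 1486--1490. arXiv:1912.04183.

\bibitem{adl20}
O.~Abrahamsson, D.~Danev, and E.~G. Larsson, ``On the impact of random actions on opinion dynamics,'' arXiv:2012.15154, 2020.

\bibitem{adl24}
O.~Abrahamsson, D.~Danev, and E.~G. Larsson, ``Strong convergence of a random actions model in opinion dynamics,'' arXiv:2401.16574, 2024.

\bibitem{doyle}
P.~G. Doyle and J.~L. Snell, \emph{Random Walks and Electric Networks}. Washington, DC: Mathematical Association of America, 1984.

\bibitem{barles}
G.~Barles and B.~Perthame, ``Exit time problems in optimal control and vanishing viscosity method,'' \emph{SIAM J. Control Optim.}, vol.~26, no.~5, pp. 1133--1148, 1988.

\end{thebibliography}
\end{document}
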